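# Higher-Order Symmetric Duality over Cones with Variable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order multiobjective symmetric dual programs of Kailey and Sonali, the weight vector is a decision variable. Their strong duality theorem gives a dual solution for only one weight, and this conclusion does not imply even local weak efficiency. We obtain that conclusion under weaker regularity hypotheses and then extend it to all nearby weights. The extension requires higher-order convexity, higher-order terms that vanish to first order at the origin, and a rank or strict minimum condition on the dual side. Under these hypotheses it is necessary and sufficient for local weak efficiency. If suitable level sets are bounded, an inequality for the boundary weights replaces all rank and independence hypotheses and gives duality for every weight. Where that inequality is strict, the primal efficient frontier is exactly the boundary of an explicit convex set.

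*2020 Mathematics Subject Classification.* 90C29; 90C46; 49N15

*Keywords.* Multiobjective programming, Symmetric duality, Variable weights, Cones, Efficient frontier, Support functions

## 1. Introduction

Symmetric duality began with Dorn's work [7] on quadratic programs. Dantzig, Eisenberg and Cottle [6] treated convex-concave kernels, and Bazaraa and Goode [3] allowed cone constraints. Higher-order duals go back to Mangasarian [14].

Multiobjective symmetric pairs over cones were studied by Suneja, Aggarwal and Davar [17]. Second-order pairs were considered by Ahmad and Husain [1] and by Gupta and Kailey [11], and higher-order Mond–Weir pairs by Gao [10]. Kailey and Sonali [13] introduced the Wolfe type pair with support functions considered here, and their Theorem 3.2 is the closest earlier result. Mixed and unified higher-order models appeared later in [2, 8].

The multiobjective symmetric strong duality theorems known to us produce a dual point for a single weight $\bar\lambda$. Weak duality compares this point only with primal points of the same weight, although the primal problem also optimizes over the weight. Thus a point can satisfy all the conclusions of [13, Theorem 3.2] without being locally weakly efficient (Example 5.1(a)).

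This paper supplies the missing dual condition. Apart from the first assertion below, the results assume a normalization (N) of the higher-order terms and two inequalities (H1), (H2) that follow from higher-order $K$-$\eta$-convexity.

- Theorem 3.2 recovers [13, Theorem 3.2] with a rank condition in place of definite Hessians and affine in place of linear independence. Under one further condition it gives a dual bound for **every weight in a neighbourhood of $\bar\lambda$**. These bounds characterize local weak efficiency at the points satisfying its hypotheses (Corollary 3.1).
- Theorem 3.3 is global. It uses bounded level sets and an inequality on the boundary of the weight set, and no Hessian, independence or span hypothesis.
- Theorem 3.4 determines all efficient values for which that boundary inequality is strict, again assuming bounded level sets.
- For skew-symmetric data, the solution in Theorem 3.2(III) is efficient for both programs with unrestricted weights (Theorem 4.1).

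The normalization and the further condition are not hypotheses of [13]. Examples 5.1(d) and 5.2 show that the new conclusion can fail without either of them.

Several ideas are borrowed. Dual constraints in the form of weighted half-spaces appear in Jahn [12]. Testing a vector against the values of all scalarized games is the idea of Blackwell's approachability criterion [4]. Lemma 2.1 is a familiar use of Ekeland's argument [9] on a square root. Our treatment of the maximum function in Theorem 3.2(III) parallels the Danskin type lemma under the Polyak–Łojasiewicz inequality in [15, Lemma A.5].

## 2. Notations and preliminaries

Let $K\subset R^k$ be a closed convex pointed cone with $e=(1,\dots,1)^T\in\operatorname{int}K$. This condition on $e$ holds whenever $R^k_+\subseteq K$. We write $a\le_K b$ for $b-a\in K$, and $C^*$ for the positive polar of a cone $C$. Put
$$B=\{\lambda\in K^*:\lambda^Te=1\},\qquad \Lambda=B\cap\operatorname{int}K^*.$$
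The set $B$ is compact and is the closure of $\Lambda$. Neighbourhoods and boundaries of sets of weights are taken in the hyperplane $\lambda^Te=1$. A vector $a$ lies in $\operatorname{int}K$ exactly when $\lambda^Ta>0$ for all $\lambda\in B$. Also, $\lambda^Ta>0$ for $\lambda\in\Lambda$ and $a\in K\setminus\{0\}$.

**Definition 2.1.** A feasible point of a $K$-minimization problem, with value $\bar s$, is *efficient* if no feasible value $s$ satisfies $\bar s-s\in K\setminus\{0\}$. It is *weakly efficient* if none satisfies $\bar s-s\in\operatorname{int}K$. The word *locally* restricts the comparison to nearby feasible points. For maximization the signs are reversed.

**Definition 2.2** ([13]). A differentiable map $\phi$ into $R^k$ is *higher-order $K$-$\eta$-convex* at $u$ with respect to $\gamma_1,\dots,\gamma_k$ if, for all $x$ and $q_1,\dots,q_k$, the cone $K$ contains the vector with components
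$$\phi_i(x)-\phi_i(u)-\gamma_i(q_i)+q_i^T\nabla\gamma_i(q_i)-\eta(x,u)^T[\nabla\phi_i(u)+\nabla\gamma_i(q_i)].$$

Let $C_1\subset R^n$ and $C_2\subset R^m$ be closed convex cones contained in open sets $O_1$ and $O_2$. Let $E\subset R^n$ and $D\subset R^m$ be nonempty compact convex sets with support functions $\sigma_E$ and $\sigma_D$. For $u\in C_1$ and $v\in C_2$, define
$$A_1(u)=\{\zeta\in E-C_1^*:u^T\zeta=\sigma_E(u)\},\qquad A_2(v)=\{\zeta\in D-C_2^*:v^T\zeta=\sigma_D(v)\}.$$
The support function of $D-C_2^*$ equals $\sigma_D$ on $C_2$ and $+\infty$ elsewhere, and $A_2(v)$ is its subdifferential at $v$. The convex sum rule gives the following fact, and its analogue for $A_1$.

**(F)** If $\phi$ is differentiable at $v$ and $v$ locally minimizes $\phi+\sigma_D+\varepsilon|\cdot-v|$ on $C_2$, then $|\zeta+\nabla\phi(v)|\le\varepsilon$ for some $\zeta\in A_2(v)$.

We use two standard results.

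*Multiplier rule* [16, Theorems 10.1 and 10.6]. Let $\phi$ and $Q$ be $C^1$, let $\Theta$ be closed, proper and convex, and let $\bar\omega$ locally minimize $\phi+\Theta\circ Q$ with finite value. Suppose that $\nabla Q(\bar\omega)^T$ annihilates no nonzero normal to $\operatorname{dom}\Theta$ at $Q(\bar\omega)$. Then $-\nabla\phi(\bar\omega)\in\nabla Q(\bar\omega)^T\partial\Theta(Q(\bar\omega))$.

*Danskin's theorem* [5]. Let $Z$ be compact, and let $\phi(\omega,v)$ and $\nabla_v\phi(\omega,v)$ be continuous. If $\phi(\cdot,v^*)$ has a unique minimizer $\omega'$ on $Z$, then $\min_{\omega\in Z}\phi(\omega,\cdot)$ is differentiable at $v^*$ with gradient $\nabla_v\phi(\omega',v^*)$.

**Lemma 2.1.** *Let $C$ be a closed subset of a Euclidean space, $a\in C$ and $\delta,r>0$. Let $\varphi$ be finite and lower semicontinuous on $C_r=\{b\in C:|b-a|\le r\}$, with $\varphi(a)<\delta^2r^2$. Then some $b\in C_r$ satisfies one of the following:*

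1. *$\varphi(b)\le0$;*
2. *$\varphi(b)>0$, and $b$ locally minimizes $\varphi+2\delta\sqrt{\varphi(b)}\,|\cdot-b|$ on $C$.*

*Proof.* Suppose $\varphi>0$ on $C_r$, and let $b$ minimize $\sqrt\varphi+\delta|\cdot-a|$ there. Then $\delta|b-a|\le\sqrt{\varphi(a)}<\delta r$. For $b'\in C$ near $b$, the triangle inequality and concavity of the square root give
$$-\delta|b'-b|\le\sqrt{\varphi(b')}-\sqrt{\varphi(b)}\le\frac{\varphi(b')-\varphi(b)}{2\sqrt{\varphi(b)}}.\qquad\square$$

## 3. Problem Formulation

Let $f:O_1\times O_2\to R^k$ be $C^2$. Let $h_i(x,y,p_i)$ and $g_i(x,y,q_i)$ be real functions, with $p_i\in R^m$ and $q_i\in R^n$, such that $h_i$, $\nabla_{p_i}h_i$, $g_i$ and $\nabla_{q_i}g_i$ are $C^1$. Write $F_\lambda=\lambda^Tf$ and
$$\xi=\nabla_yF_\lambda(x,y)+\sum_i\lambda_i\nabla_{p_i}h_i(x,y,p_i),\qquad \chi=\nabla_xF_\lambda(u,v)+\sum_i\lambda_i\nabla_{q_i}g_i(u,v,q_i).$$
The following is the pair of [13]. We have eliminated the variables $z\in D$ and $w\in E$, which do not enter the objectives.

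**Primal Problem (PP)**
$$K\text{-minimize}\quad S(x,y,\lambda,p)=f(x,y)+\Big[\sigma_E(x)-y^T\xi+\sum_i\lambda_i(h_i-p_i^T\nabla_{p_i}h_i)\Big]e$$
$$\text{subject to}\quad \xi\in D-C_2^*,\quad x\in C_1,\quad\lambda\in\Lambda.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad T(u,v,\lambda,q)=f(u,v)+\Big[-\sigma_D(v)-u^T\chi+\sum_i\lambda_i(g_i-q_i^T\nabla_{q_i}g_i)\Big]e$$
$$\text{subject to}\quad -\chi\in E-C_1^*,\quad v\in C_2,\quad\lambda\in\Lambda.$$

Exchanging the two variables, with their cones and compact sets, and replacing $(f,h,g)$ by $(-f,-g,-h)$ interchanges the problems. We refer to this as *symmetry*.

As in [13], $(DP)_\lambda$ denotes (DP) with the weight fixed. For $U\subseteq\Lambda$ we introduce a dual in which all weights of $U$ take part.

**Dual Problem $(DP)^U$**

$K$-maximize $s\in R^k$, subject to the requirement that, for every $\lambda\in U$, some feasible point of $(DP)_\lambda$ satisfies $\lambda^Ts\le\lambda^TT$.

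For $\lambda\in B$, define
$$G(x,v)=f(x,v)+[\sigma_E(x)-\sigma_D(v)]e,$$
$$\Phi_\lambda(x)=\sup_{v\in C_2}\lambda^TG(x,v),\qquad V(\lambda)=\inf_{x\in C_1}\Phi_\lambda(x).$$
The function $\Phi$ is jointly lower semicontinuous on $C_1\times B$, with values in $(-\infty,+\infty]$. We shall use these conditions.

- **(N)** For all $i,x,y$, the functions $h_i(x,y,\cdot)$ and $g_i(x,y,\cdot)$ and their gradients vanish at $0$.
- **(H1)** $\lambda^TG(x,v)\le\lambda^TS(x,y,\lambda,p)$ for every feasible point of (PP) and every $v\in C_2$.
- **(H2)** $\lambda^TT(u,v,\lambda,q)\le\lambda^TG(x,v)$ for every feasible point of (DP) and every $x\in C_1$.

The next lemma is the computation behind [13, Theorem 3.1].

**Lemma 3.1.** *Suppose that at each feasible point of (PP), for some $z\in D$ with $z-\xi\in C_2^*$, the map $-f(x,\cdot)+(\cdot)^Tz\,e$ is higher-order $K$-$\eta_2$-convex at $y$ with respect to $-h(x,y,\cdot)$, and $\eta_2(v,y)+y\in C_2$ for all $v\in C_2$. Then (H1) holds. The symmetric assumption implies (H2).*

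*Proof.* Multiplying the defining inclusion by $\lambda$ gives
$$F_\lambda(x,y)-F_\lambda(x,v)+(v-y)^Tz+\sum_i\lambda_i(h_i-p_i^T\nabla_{p_i}h_i)\ge\eta_2^T(z-\xi)\ge-y^T(z-\xi).$$
Rearrange and use $v^Tz\le\sigma_D(v)$. □

**Theorem 3.1 (Weak Duality).** *Assume (H1) and (H2). If $s$ is feasible for $(DP)^U$ and $(x,y,\lambda,p)$ is feasible for (PP) with $\lambda\in U$, then*
$$\lambda^Ts\le V(\lambda)\le\lambda^TS(x,y,\lambda,p).\tag{1}$$
*In particular, $S-s\notin-K\setminus\{0\}$. If $s=S$, then $s$ is efficient for $(DP)^U$, and the primal point is efficient among all feasible points with weights in $U$.*

*Proof.* By (H2), every feasible point of $(DP)_\lambda$ has $\lambda^TT\le V(\lambda)$. By (H1), $V(\lambda)\le\Phi_\lambda(x)\le\lambda^TS$. The other assertions follow from $\lambda\in\operatorname{int}K^*$. □

Under (N), direct substitution gives, for $(x,v,\lambda)\in C_1\times C_2\times\Lambda$,
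$$\nabla_yF_\lambda(x,v)\in A_2(v)\ \Longrightarrow\ (x,v,\lambda,0)\text{ is feasible for (PP), with }S=G(x,v),\tag{2}$$
$$-\nabla_xF_\lambda(x,v)\in A_1(x)\ \Longrightarrow\ (x,v,\lambda,0)\text{ is feasible for (DP), with }T=G(x,v).\tag{3}$$

The higher-order variable allows us to correct an error in (2) at quadratic cost. Define the block matrices
$$M_h=[\bar\lambda_1\nabla_{p_1p_1}h_1\ \cdots\ \bar\lambda_k\nabla_{p_kp_k}h_k],\qquad M_g=[\bar\lambda_1\nabla_{q_1q_1}g_1\ \cdots\ \bar\lambda_k\nabla_{q_kq_k}g_k],$$
and let $J(x,v)$ be the $k\times m$ Jacobian of $f(x,\cdot)$ at $v$.

**Lemma 3.2.** *Assume (N). Let $(\bar x,\bar y,\bar\lambda)\in C_1\times C_2\times\Lambda$, and let $M_h$ have rank $m$ at $(\bar x,\bar y,0)$. There are $L,r_1>0$ with the following property.*

*Let $(x,v,\mu)\in C_1\times C_2\times\Lambda$, $\zeta\in A_2(v)$, $d\in R^m$ and $\varepsilon=|\zeta-\nabla_yF_\mu(x,v)|$. Suppose that $|x-\bar x|$, $|v-\bar y|$, $|\mu-\bar\lambda|$, $|d|$ and $\varepsilon$ are at most $r_1$. Then (PP) has a feasible point $(x,v+d,\mu,p)$ with $|p|\le L(|d|+\varepsilon)$ and*
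$$S\le_K G(x,v)+Jd-(\mu^TJd)e+L(|d|^2+\varepsilon^2)e,\qquad J=J(x,v).\tag{4}$$

*Proof.* Restrict $p$ to an $m$-dimensional subspace on which $M_h$ is invertible. By the implicit function theorem, the equation
$$\sum_i\mu_i\nabla_{p_i}h_i(x,y,p_i)=b$$
has a locally unique $C^1$ solution $p(x,y,\mu,b)$ near $(\bar x,\bar y,\bar\lambda,0)$. By (N) this solution vanishes when $b=0$, so $p=O(|b|)$ uniformly.

Take $y=v+d$ and $b=\zeta-\nabla_yF_\mu(x,y)=O(|d|+\varepsilon)$. Then $\xi=\zeta$, so the point is feasible. Moreover,
$$f(x,y)=f(x,v)+Jd+O(|d|^2),\qquad y^T\zeta=\sigma_D(v)+\mu^TJd+O(\varepsilon|d|),$$
and $h_i-p_i^T\nabla_{p_i}h_i=O(|p|^2)$ by (N). Substitute these estimates in $S$. Every $a\in R^k$ satisfies $a\le_K(\max_{\lambda\in B}|\lambda|)\,|a|\,e$, and (4) follows. □

**Theorem 3.2 (Strong Duality).** *Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be a locally weakly efficient solution of (PP) with value $\bar s$. Suppose that*

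*(i) $M_h$, with its blocks evaluated at $(\bar x,\bar y,\bar p_i)$, has rank $m$;*

*(ii) $\nabla_yf_1(\bar x,\bar y),\dots,\nabla_yf_k(\bar x,\bar y)$ are affinely independent;*

*(iii) $\bar p=0$;*

*(iv) the sums $\sum_i\bar\lambda_i(h_i-g_i)$, $\sum_i\bar\lambda_i(\nabla_yh_i-\nabla_{p_i}h_i)$ and $\sum_i\bar\lambda_i(\nabla_xh_i-\nabla_{q_i}g_i)$ vanish at $(\bar x,\bar y,0)$. This is automatic under (N).*

*Then the following hold.*

**(I)** *The point $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (DP), with value $\bar s$. Hence it is efficient for $(DP)_{\bar\lambda}$ whenever weak duality holds for the weight $\bar\lambda$.*

**(II)** *If (N) holds, then $\Phi_\lambda(x)\ge\lambda^T\bar s$ for all $(x,\lambda)\in C_1\times\Lambda$ near $(\bar x,\bar\lambda)$.*

**(III)** *Assume (N), (H1), (H2) and*

*(v) either $M_g$ has rank $n$ at $(\bar x,\bar y,0)$, or $\bar x$ is a strict local minimizer of $\Phi_{\bar\lambda}$ on $C_1$.*

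*Then $\bar\lambda$ has a neighbourhood $U\subseteq\Lambda$ such that, for every $\lambda\in U$, some feasible point of $(DP)_\lambda$ satisfies $\lambda^TT\ge\lambda^T\bar s$. The vector $\bar s$ is an efficient solution of $(DP)^U$.*

*Proof of (I).* Fix $\lambda=\bar\lambda$. The point $(\bar x,\bar y,\bar p)$ locally minimizes, over the feasible set,
$$\max_{\alpha\in B}\alpha^T(S-\bar s)=\max_{\alpha\in B}\alpha^T(f-\bar s)+\sigma_E(x)-y^T\xi+\sum_i\bar\lambda_i(h_i-p_i^T\nabla_{p_i}h_i).$$
Apply the multiplier rule with $Q=(f-\bar s,x,\xi)$ and $\operatorname{dom}\Theta=R^k\times C_1\times(D-C_2^*)$. Its qualification holds because $(x,y,p)\mapsto(x,\xi)$ has a surjective derivative, by (i).

We obtain $\alpha\in B$, $\gamma\in A_1(\bar x)$ and a normal $\beta$ to $D-C_2^*$ at the value $\bar\xi$ of $\xi$. Normality means that $\beta\in C_2$ and $\bar\xi\in A_2(\beta)$. With $b_i=\beta-\bar y-\bar p_i$, the stationarity equations are
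$$\bar\lambda_i\nabla_{p_ip_i}h_i\,b_i=0\qquad(i=1,\dots,k),\tag{5}$$
$$\sum_i(\alpha_i-\bar\lambda_i)\nabla_yf_i+\sum_i\bar\lambda_i\big[\nabla_{yy}f_i(\beta-\bar y)+\nabla_yh_i-\nabla_{p_i}h_i+\nabla_{yp_i}h_i\,b_i\big]=0,\tag{6}$$
$$\sum_i\alpha_i\nabla_xf_i+\sum_i\bar\lambda_i\big[\nabla_{xy}f_i(\beta-\bar y)+\nabla_xh_i+\nabla_{xp_i}h_i\,b_i\big]=-\gamma.\tag{7}$$

By (iii), equation (5) says $M_h^T(\beta-\bar y)=0$, so $\beta=\bar y$. By (iv), equation (6) becomes $\sum_i(\alpha_i-\bar\lambda_i)\nabla_yf_i=0$. The coefficients sum to zero, so (ii) gives $\alpha=\bar\lambda$.

Now (7) and (iv) give $-\chi=\gamma$ at $(\bar x,\bar y,\bar\lambda,0)$, and this point is dual feasible. Finally, $\bar y^T\bar\xi=\sigma_D(\bar y)$ and $-\bar x^T\chi=\sigma_E(\bar x)$. By (iv), both objectives equal $G(\bar x,\bar y)+\sum_i\bar\lambda_ih_i(\bar x,\bar y,0)\,e$.

*Proof of (II).* Under (N), the preceding argument gives
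$$\bar s=G(\bar x,\bar y),\qquad \bar\xi=\nabla_yF_{\bar\lambda}(\bar x,\bar y)\in A_2(\bar y).$$
Let $\pi$ be the orthogonal projection onto $e^\perp$. By (ii), $\pi J(\bar x,\bar y)$ maps onto $e^\perp$. Hence there is $c>0$ such that, for $(x,v)$ near $(\bar x,\bar y)$, every $b\in e^\perp$ equals $\pi J(x,v)d$ for some $d$ with $|d|\le c|b|$.

Take $L$ from Lemma 3.2 and set $M=Lc^2$ and $\delta=(8L)^{-1/2}$. Given $(x,\lambda)$, put
$$\rho(v)=G(x,v)-\bar s,\qquad \varphi(v)=-\lambda^T\rho(v)+M|\pi\rho(v)|^2,\qquad \mu(v)=\lambda-2M\pi\rho(v).$$
As $(x,v,\lambda)\to(\bar x,\bar y,\bar\lambda)$, we have $\rho\to0$, $\varphi\to0$ and $\mu\to\bar\lambda$, while $\mu^Te=1$.

We can therefore fix $r>0$ with the following property. Whenever $x,v,\lambda$ are within $r$ of $\bar x,\bar y,\bar\lambda$, Lemma 3.2 applies with $\mu=\mu(v)$, $|d|\le c|\pi\rho(v)|$ and $\varepsilon^2\le4\delta^2|\varphi(v)|$, and the point it produces lies in the neighbourhood where weak efficiency holds.

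For $(x,\lambda)$ close enough to $(\bar x,\bar\lambda)$ we have $\varphi(\bar y)<\delta^2r^2$. Apply Lemma 2.1 on $C_2$ with centre $\bar y$, and call the resulting point $v$. If $\varphi(v)\le0$, then $\lambda^TG(x,v)\ge\lambda^T\bar s$, as required.

Suppose the second alternative holds. Since $\pi\rho=\pi(f-\bar s)$, the function $\varphi-\sigma_D$ is smooth. Its gradient at $v$ is $-J^T\mu=-\nabla_yF_\mu(x,v)$, where $\mu=\mu(v)$. By (F), some $\zeta\in A_2(v)$ satisfies
$$\varepsilon^2=|\zeta-\nabla_yF_\mu(x,v)|^2\le4\delta^2\varphi(v).$$
Write $\rho=\rho(v)$, and choose $d$ with $\pi Jd=-\pi\rho$ and $|d|\le c|\pi\rho|$. Then $\rho+Jd$ is a multiple of $e$, so
$$\rho+Jd-(\mu^TJd)e=(\mu^T\rho)e=-\big(\varphi(v)+M|\pi\rho|^2\big)e.$$
Lemma 3.2 now gives a feasible point with
$$S-\bar s\le_K\big[-\varphi(v)-M|\pi\rho|^2+Lc^2|\pi\rho|^2+4L\delta^2\varphi(v)\big]e=-\tfrac12\varphi(v)\,e.$$
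This contradicts local weak efficiency.

*Proof of (III).* If $M_g$ has rank $n$, adjust $L$ and $r_1$ so that they also serve in the symmetric form of Lemma 3.2. Again put $\delta=(8L)^{-1/2}$. Inequality (4) with $d=0$ and (H1) give, within the range of that lemma,
$$0\le\Phi_\lambda(x)-\lambda^TG(x,v)\le L\,|\zeta-\nabla_yF_\lambda(x,v)|^2,\qquad\zeta\in A_2(v).\tag{8}$$

*Step 1: the supremum is attained near $\bar y$.* Taking $v=\bar y$ and $\zeta=\bar\xi$ in (8) shows that $\Phi$ is finite near $(\bar x,\bar\lambda)$ and continuous at that point, with value $\bar\lambda^T\bar s$.

Fix a small $r>0$. For $(x,\lambda)$ close enough to $(\bar x,\bar\lambda)$, Lemma 2.1 applies with centre $\bar y$ to $\varphi=\Phi_\lambda(x)-\lambda^TG(x,\cdot)\ge0$. This function is uniformly small on the ball, so (8) is available. In the second alternative, (F) and (8) would give $0<\varphi(v)\le\varphi(v)/2$. Hence $\varphi(v)=0$ for some $v\in C_2$ with $|v-\bar y|\le r$.

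Choose $r_0\in(0,r]$ so that this conclusion and (II) hold when $|x-\bar x|\le r_0$ and $|\lambda-\bar\lambda|\le r_0$.

*Step 2: choice of $u$.* Put $\psi_\lambda=\Phi_\lambda-\lambda^T\bar s$, which is nonnegative in this range. Fix a small $r'\in(0,r_0)$. We claim that for every $\lambda$ near $\bar\lambda$ there are $u\in C_1$ and $\varepsilon'\ge0$ such that $|u-\bar x|\le r'$ and
$$u\text{ locally minimizes }\psi_\lambda+\varepsilon'|\cdot-u|\text{ on }C_1,\qquad \varepsilon'^2\le4\delta^2\psi_\lambda(u).\tag{9}$$

Suppose first that $M_g$ has rank $n$. Since $\psi_\lambda(\bar x)\to0$ as $\lambda\to\bar\lambda$, Lemma 2.1 applies with centre $\bar x$ and radius $r'$. Its second alternative gives (9). Its first gives $\psi_\lambda(u)=0$, so (9) holds with $\varepsilon'=0$.

Otherwise $\bar x$ is a strict local minimizer, and we take $r'$ so that $\psi_{\bar\lambda}>0$ on the compact set $\Sigma=\{x\in C_1:|x-\bar x|=r'\}$. Joint lower semicontinuity gives $\inf_\Sigma\psi_\lambda>\psi_\lambda(\bar x)$ for $\lambda$ near $\bar\lambda$. A minimizer of $\psi_\lambda$ on $\{x\in C_1:|x-\bar x|\le r'\}$ then satisfies (9) with $\varepsilon'=0$.

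*Step 3: the dual point.* Let $v$ be the maximizer from Step 1 for $(u,\lambda)$. By (F), $\zeta=\nabla_yF_\lambda(u,v)$ belongs to $A_2(v)$. With this $\zeta$, inequality (8) gives
$$\Phi_\lambda(x)\le\lambda^TG(x,v)+L'|x-u|^2$$
for some $L'$ and all $x\in C_1$ near $u$, with equality at $u$. By (9), $u$ therefore locally minimizes
$$\lambda^TG(\cdot,v)+L'|\cdot-u|^2+\varepsilon'|\cdot-u|$$
on $C_1$. By (F), some $\zeta'\in A_1(u)$ satisfies $|\zeta'+\nabla_xF_\lambda(u,v)|\le\varepsilon'$.

If $\varepsilon'=0$, then (3) gives a feasible point of $(DP)_\lambda$ with $\lambda^TT=\Phi_\lambda(u)\ge\lambda^T\bar s$.

If $\varepsilon'>0$, then $M_g$ has rank $n$. Also $\varepsilon'\le r_1$ when $r'$ and $|\lambda-\bar\lambda|$ are small, by the continuity in Step 1. The symmetric form of Lemma 3.2, with $d=0$, gives a feasible point of $(DP)_\lambda$ with
$$\lambda^TT\ge\lambda^TG(u,v)-L\varepsilon'^2\ge\lambda^T\bar s+\tfrac12\psi_\lambda(u)\ge\lambda^T\bar s.$$

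Thus $\bar s$ is feasible for $(DP)^U$ for some neighbourhood $U$ of $\bar\lambda$. It is efficient by Theorem 3.1. □

**Remark 3.1.** For data with the smoothness fixed above, part (I) contains [13, Theorem 3.2]. There $\bar\lambda>0$, each $\nabla_{p_ip_i}h_i$ is definite, and the gradients are linearly independent. This gives (i) and (ii), and hypothesis (v) of that theorem gives our (iv).

Its hypotheses (iii) and (iv) say that $\sum_i\bar\lambda_i\nabla_{yy}f_i\,\bar p_i$ can lie in the span of the vectors $\nabla_yf_i$ and $\nabla_yf_i+\nabla_{p_i}h_i-\nabla_yh_i$ only if $\bar p=0$. Equations (5) and (6) were derived without assuming $\bar p=0$. With definite Hessians they give $b_i=0$ and place this vector in the span. So our (iii) holds as well.

Unlike (I), the new conclusion can be reversed.

**Corollary 3.1.** *Assume (N), (H1) and (H2). For a feasible point of (PP) with weight $\bar\lambda$ and value $\bar s$ that satisfies (i), (ii), (iii) and (v), the following are equivalent.*

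*(a) The point is locally weakly efficient.*

*(b) The vector $\bar s$ is feasible for $(DP)^U$ for some neighbourhood $U$ of $\bar\lambda$.*

*(c) $V(\lambda)\ge\lambda^T\bar s$ for all $\lambda$ near $\bar\lambda$.*

*(d) For some neighbourhood $U$ of $\bar\lambda$, the point is efficient among all feasible points with weights in $U$, with no restriction on $x,y,p$.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (H2) gives (b)⇒(c). Under (c), condition (H1) gives $\lambda^T(S-\bar s)\ge0$ at every feasible point with a nearby weight, which implies (d). The implication (d)⇒(a) is immediate. □

For the global results we use two conditions on level sets.

- **(H3)** For all $(x,\lambda)\in C_1\times\Lambda$ and $t\in R$, the set $\{v\in C_2:\lambda^TG(x,v)\ge t\}$ is bounded.
- **(H4)** For all $t\in R$, the set $\{(x,\lambda)\in C_1\times B:\Phi_\lambda(x)\le t\}$ is bounded.

Condition (H3) makes $\Phi$ finite on $C_1\times\Lambda$. The next proof uses the standard device of proximal regularization.

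**Lemma 3.3.** *Assume (N), (H1) and (H3). Let $X$ be $C_1$ or a single point of it, and let $\Gamma$ be $\Lambda$ or a single point of it. Let $s\in R^k$, and let $(x^*,\lambda^*)$ locally minimize $\Phi_\lambda(x)-\lambda^Ts$ on $X\times\Gamma$, with value $t$. Then there is $v^*\in C_2$ such that*

*(a) $\nabla_yF_{\lambda^*}(x^*,v^*)\in A_2(v^*)$ and $\lambda^{*T}G(x^*,v^*)=\Phi_{\lambda^*}(x^*)$;*

*(b) if $X=C_1$, then $-\nabla_xF_{\lambda^*}(x^*,v^*)\in A_1(x^*)$;*

*(c) if $\Gamma=\Lambda$, then $G(x^*,v^*)=s+te$.*

*Proof.* Write $\omega=(x,\lambda)$ and
$$\ell(\omega,v)=\lambda^T(f(x,v)-s)+\sigma_E(x)-\sigma_D(v).$$
Let $Z$ be a compact convex neighbourhood of $\omega^*=(x^*,\lambda^*)$ in $X\times\Gamma$ on which $\omega^*$ is a minimizer. Put $t_0=\min_Z\ell(\cdot,0)$. The set $Y=\{v\in C_2:\ell(\omega^*,v)\ge t_0\}$ is compact by (H3).

Since $f$ is $C^2$, there is $a>0$ such that $\ell(\cdot,v)+a|\cdot-\omega^*|^2$ is strictly convex on $Z$ for every $v\in Y$. Define
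$$\vartheta(v)=\min_{\omega\in Z}\big[\ell(\omega,v)+a|\omega-\omega^*|^2\big].$$
This function is continuous, with $\vartheta\le\ell(\omega^*,\cdot)$ and $\vartheta(0)\ge t_0$. It therefore attains its maximum over $C_2$ at some $v^*\in Y$.

Let $\omega'=(x',\lambda')$ be the unique minimizer defining $\vartheta(v^*)$. Danskin's theorem, applied to $\vartheta+\sigma_D$, and (F) give $\nabla_yF_{\lambda'}(x',v^*)\in A_2(v^*)$. By (2) and (H1), $\lambda'^TG(x',v^*)=\Phi_{\lambda'}(x')$. Consequently
$$t+a|\omega'-\omega^*|^2\le\vartheta(v^*)\le\ell(\omega^*,v^*)\le t.$$
So $\omega'=\omega^*$, which proves (a).

The quadratic term has zero gradient at $\omega^*$, so the first-order condition in $x$ is (b). If $\Gamma=\Lambda$, the first-order condition in $\lambda$ says that $G(x^*,v^*)-s$ is a multiple of $e$. Multiplying by $\lambda^*$ shows that the multiple is $t$. □

Under (N) and (H1)–(H4), each $\Phi_\lambda$ with $\lambda\in\Lambda$ attains its minimum on $C_1$. Lemma 3.3(a), (b) and (3) then give a feasible point of $(DP)_\lambda$ with $\lambda^TT=V(\lambda)$. Together with (H2), this shows that
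$$s\text{ is feasible for }(DP)^U\iff\lambda^Ts\le V(\lambda)\text{ for all }\lambda\in U.\tag{10}$$

**Theorem 3.3 (Global Strong Duality).** *Assume (N), (H1) and (H3). Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be a weakly efficient solution of (PP) with value $\bar s$. Let $U\subseteq\Lambda$ be an open set of weights containing $\bar\lambda$, for instance $U=\Lambda$. Suppose that*
$$\mu^T\bar s\le V(\mu)\qquad\text{for all }\mu\in\partial U.\tag{11}$$
*Then $\lambda^T\bar s\le V(\lambda)$ for all $\lambda\in U$, and there is $\bar v\in C_2$ such that $(\bar x,\bar v,\bar\lambda,0)$ is feasible for both (PP) and (DP), with value $\bar s$. If (H2) and (H4) also hold, then $\bar s$ is efficient for $(DP)^U$.*

*Proof.* Suppose $\Phi_\lambda(x)<\lambda^T\bar s$ for some $(x,\lambda)\in C_1\times U$. The lower semicontinuous function $\mu\mapsto\Phi_\mu(x)-\mu^T\bar s$ attains a minimum $t<0$ on the closure of $U$. By (11), the minimizer lies in $U$. Lemma 3.3 with $X=\{x\}$ and $\Gamma=\Lambda$, followed by (2), gives a primal feasible point with value $\bar s+te$. This contradicts weak efficiency.

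Hence $\Phi_\lambda(x)-\lambda^T\bar s\ge0$ on $C_1\times U$. By (H1), equality holds at $(\bar x,\bar\lambda)$. Lemma 3.3 with $X=C_1$ and $\Gamma=\Lambda$, together with (2) and (3), supplies $\bar v$. The last assertion follows from (10) and Theorem 3.1. □

For $K=R^2_+$ and $U=\Lambda$, condition (11) consists of the two scalar inequalities $\bar s_i\le\inf_{x\in C_1}\sup_{v\in C_2}G_i(x,v)$.

**Theorem 3.4 (Efficient Frontier).** *Assume (N) and (H1)–(H4), and put*
$$W=\{s:\lambda^Ts\le V(\lambda)\text{ for all }\lambda\in\Lambda\},\qquad \Omega=\{s:\mu^Ts<V(\mu)\text{ for all }\mu\in\partial\Lambda\}.$$
*For $s\in\Omega$ the following are equivalent.*

*(a) $s$ is the value of a weakly efficient solution of (PP).*

*(b) $s$ is an efficient solution of $(DP)^\Lambda$.*

*(c) $s$ lies on the boundary of the closed convex set $W$.*

*(d) $s$ is the value of an efficient solution of (PP).*

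*Proof.* Theorem 3.3 gives (a)⇒(b). By (10), $W$ is the feasible set of $(DP)^\Lambda$. Its interior points are not efficient, so (b)⇒(c). Clearly (d)⇒(a).

Assume (c). By (H4) and lower semicontinuity, $\Phi_\lambda(x)-\lambda^Ts$ attains its minimum $t$ over $C_1\times B$ at some $(x^*,\lambda^*)$. If $t>0$, then $s+te-K\subseteq W$, and $s$ would be interior to $W$. Thus $t\le0$.

Since $s\in\Omega$, this forces $\lambda^*\in\Lambda$. Since $s\in W$, we get $t=0$. Lemma 3.3 and (2) give a primal feasible point with value $s$. It is efficient by (10) and Theorem 3.1. □

Neither $W$ nor $\Omega$ involves $h$ or $g$. So all higher-order terms satisfying the hypotheses give the same frontier in $\Omega$.

If $V=+\infty$ on $\partial\Lambda$, then $\Omega=R^k$ and the whole frontier is determined. This occurs, for instance, when $K=R^2_+$, $C_1=C_2=R$, $E=D=\{0\}$, $h=g=0$ and $f_{1,2}=(x\mp1)^2\pm y-\exp(\mp y)$.

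Finally, let $(PP)^U$ be the problem of $K$-minimizing $s$, subject to the existence, for each $\lambda\in U$, of a primal feasible point with weight $\lambda$ and $\lambda^TS\le\lambda^Ts$.

**Theorem 3.5 (Converse Duality).** *Assume (N), (H1) and (H2). Let $(\bar u,\bar v,\bar\lambda,0)$ be locally weakly efficient for (DP), with value $\bar s$. Suppose that at this point $M_g$ has rank $n$ and $\nabla_xf_1,\dots,\nabla_xf_k$ are affinely independent. Suppose also that either $M_h$ has rank $m$ there, or $\bar v$ is a strict local maximizer on $C_2$ of $\inf_{x\in C_1}\bar\lambda^TG(x,\cdot)$.*

*Then the point is feasible for (PP) with value $\bar s$, and $\bar s$ is efficient for $(PP)^U$ for some neighbourhood $U$ of $\bar\lambda$.*

*Proof.* Symmetry preserves (N) and interchanges (H1) and (H2). Apply Theorem 3.2. □

## 4. Self-duality

For skew-symmetric data, the bounds for nearby weights determine the whole objective vector.

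**Theorem 4.1.** *Let $m=n$, $C_1=C_2$, $E=D$ and $f(x,y)=-f(y,x)$ on $C_1\times C_1$. Under the hypotheses of Theorem 3.2(III), $\bar s=0$, and $(\bar x,\bar y,\bar\lambda,0)$ is efficient for both (PP) and (DP), with no restriction on the weights.*

*Proof.* Since $G(x,x)=0$ on $C_1$, conditions (H1) and (H2) give $\lambda^TS\ge0$ at every primal feasible point and $\lambda^TT\le0$ at every dual feasible point, each with its own weight.

By (III), $\lambda^T\bar s\le0$ near $\bar\lambda$, while $\bar\lambda^T\bar s\ge0$. The affine function $\lambda\mapsto\lambda^T\bar s$ thus has a local maximum equal to zero on the hyperplane $\lambda^Te=1$. It therefore vanishes on that hyperplane, so $\bar s=0$. The two sign inequalities now exclude $S\in-K\setminus\{0\}$ and $T\in K\setminus\{0\}$. □

## 5. Special Cases

(i) If $f$ is $C^3$, the choices $h_i=\frac12p_i^T\nabla_{yy}f_i\,p_i$ and $g_i=\frac12q_i^T\nabla_{xx}f_i\,q_i$ satisfy (N). With $E=D=\{0\}$ they give the second-order pair of [11].

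(ii) If $h=g=0$, Theorems 3.3 and 3.4 become results on the first-order Wolfe pair.

(iii) If $k=1$, then $\partial\Lambda$ is empty and (11) imposes nothing.

The following instances show what the new conclusion adds and where it stops. In all of them $k=2$, $K=R^2_+$, $C_2=R$, $D=\{0\}$ and $\tau=\lambda_1-\lambda_2\in(-1,1)$. We write $t_+=\max(t,0)$.

**Example 5.1.** For $a,b,\nu\ge0$, take $C_1=R$, $E=[-\nu,\nu]$ and
$$f_{1,2}=\tfrac12(x\mp a)^2-\tfrac12(y\mp b)^2,\qquad h_i=-\tfrac14p_i^2,\qquad g_i=\tfrac12q_i^2.$$
Lemma 3.1 applies with $\eta_1=x-u$ and $\eta_2=v-y$. Conditions (N), (H3), (H4) and both rank conditions hold, and the affine independence hypothesis (ii) holds exactly when $b>0$. Direct calculation gives
$$V(\lambda)=\tfrac12(a^2-b^2)+\tfrac12b^2\tau^2-\tfrac12(a|\tau|-\nu)_+^2.$$
Primal feasibility means $\frac12\sum_i\lambda_ip_i=b\tau-y$, and then
$$S=f+\Big[\nu|x|+\tfrac14\sum_i\lambda_ip_i^2\Big]e\ \ge_K\ f+\big[\nu|x|+(y-b\tau)^2\big]e.\tag{12}$$

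*(a) One weight does not decide efficiency.* Let $\nu=0$ and $b>0$. Each point $(a\tau,b\tau,\lambda,0)$ is feasible for both problems with the same value $s$, and is efficient for $(DP)_\lambda$. The affine function $\mu\mapsto\mu^Ts$ is tangent to $V$ at $\lambda$.

If $b\ge a$, then $V$ is convex and all these points are efficient for (PP). If $b<a$, then $V$ is strictly concave, and by Corollary 3.1 none is locally weakly efficient.

*(b) The neighbourhood in (III) cannot always be $\Lambda$.* Let $a=5$, $b=1$ and $\nu=3$. The point $x=y=\tau=0$, $p=0$ has value $12e$. By (12), every feasible point satisfies
$$\max_iS_i-12\ \ge\ |5x-y|+3|x|-\tfrac12y^2+(|y|-1)_+^2\ \ge\ \tfrac35|y|-\tfrac12y^2+(|y|-1)_+^2.$$
The right side is nonnegative for $|y|\le1$. For $|y|=1+t$ with $t\ge0$, it equals $\frac1{10}-\frac25t+\frac12t^2>0$. So the point is weakly efficient, although $V(\lambda)<12$ for $|\tau|>3/4$. In particular, (11) cannot be omitted from Theorem 3.3.

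*(c) Hypothesis (ii) cannot be omitted from Theorem 3.2.* Let $a=1$ and $b=\nu=0$. By (12), $S_1\ge0$ on the feasible set. Hence the point $x=1$, $y=\tau=0$, $p=0$, with value $\bar s=(0,2)$, is weakly efficient. But $\lambda^T\bar s-V(\lambda)=\frac12(1-\tau)^2>0$ on $\Lambda$, so no dual feasible point has this value.

*(d) In (III), condition (N) cannot be replaced by (iv).* Let $a=2$, $b=1$ and $\nu=0$, and add $\frac32x^2$ to each $h_i$. Conditions (H1) and (H2) persist. Hypotheses (i)–(v) hold at $x=y=\tau=0$, $p=0$, where $\bar s=\frac32e$. This point is efficient, because every feasible point has $\lambda^TS\ge\frac32+\frac12(2x-\tau)^2$. Yet $V(\lambda)=\frac32(1-\tau^2)<\lambda^T\bar s$ for every $\tau\ne0$.

**Example 5.2.** Hypothesis (v) cannot be omitted from (III). Take $C_1=R\times R_+$, $O_1=\{x:x_2>-1\}$, $E=\{0\}$, $g=0$, $h_i=-\frac14p_i^2$ and
$$f_{1,2}=\pm x_1+\tfrac12x_1^2+\frac{x_1^2}{1+x_2}-\tfrac12(y\mp1)^2.$$
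These functions are convex in $x$, and (N), (H1) and (H2) hold. The point $x=0$, $y=\tau=0$, $p=0$ satisfies (i)–(iv) and has value $\bar s=-\frac12e$. It is efficient, because
$$\Phi_\lambda(x)-\lambda^T\bar s=\tfrac12(x_1+\tau)^2+\frac{x_1^2}{1+x_2}\ge0.$$
Dual feasibility requires $\nabla_xF_\lambda(u,v)\in\{0\}\times R_+$. The second component forces $u_1=0$, and the first then forces $\tau=0$. So $(DP)_\lambda$ is infeasible for every other weight.

## 6. Conclusions

Under the normalization, convexity and regularity hypotheses of Corollary 3.1, local weak efficiency in (PP) is equivalent to the existence of dual bounds for all nearby weights. This strengthens the single-weight conclusion of [13] to a necessary and sufficient condition. With bounded level sets, the boundary inequality (11) replaces the regularity hypotheses, and the efficient values in $\Omega$ are exactly the boundary points of $W$ lying there.

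Efficient values outside $\Omega$ exist, as Example 5.1(b) shows, and we have not described all of them. Efficiency for the original problem (DP) with unrestricted weights has been proved only in the skew-symmetric case.
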